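# THE MULTIPLIER SETS FOR THE DISTANCE TO THE GRAPH IN SET-VALUED OPTIMIZATION AND THE BEST ESTIMATE OF THEIR NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study local Pareto and weak minima of closed-graph set-valued maps between nonzero Banach spaces, ordered by a nontrivial pointed closed convex cone $K$. A multiplier is an element $y^*\in K^*$ such that $(0,-y^*)$ is a Clarke subgradient of the distance to the graph, measured in the sum norm. We determine exactly which sets occur as sets of multipliers. As a consequence, we find the largest number $\sigma(K)$ such that every minimum has a multiplier of norm at least $\sigma(K)$. This number is never smaller than Durea's bound, and it equals $1$ when the image space is finite dimensional. For a closed geometric constraint satisfying a metric regularity inequality with constant $k\ge1$, the best bound is $\sigma(K)/\max\{1,k-1\}$.

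**Key words:** *Lagrange multipliers, distance function, Clarke subdifferential, approximate subdifferential, set-valued maps, best constants*

**Mathematics Subject Classification:** *49J52, 49J53, 90C29, 90C46*

## 1 Introduction

Our purpose is to determine where the multipliers of a set-valued minimization problem can lie and how large a multiplier can be guaranteed. We start from a theorem of Durea [7, Theorem 3.1], which refines [10, Theorem 3.5] (the notation is explained in Section 2). Suppose that $\operatorname{int}K\neq\emptyset$ and that $(\bar x,\bar y)$ is a local weak minimum point of a closed-graph map $F$ between Banach spaces. Then for each $e\in\operatorname{int}K$ there is $y^*\in K^*$ with $y^*(e)=d(e,\operatorname{bd}K)$ and

$$(0,-y^*)\in\partial^C d_{\operatorname{Gr}F}(\bar x,\bar y).\tag{1}$$

Optimizing over $e$ gives the norm bound

$$\delta(K):=\sup_{e\in\operatorname{int}K}\frac{d(e,\operatorname{bd}K)}{\|e\|}.$$

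For the Euclidean orthant $\mathbb R^m_+$ this bound is $m^{-1/2}$. We put $\delta(K)=0$ if $\operatorname{int}K=\emptyset$.

Zheng and Ng [18] obtained fuzzy coderivative rules for Pareto minima in Banach spaces, and exact rules under additional assumptions such as dual compactness of $K$. Bao and Mordukhovich [1] proved exact rules in Asplund spaces under sequential normal compactness, and general preferences are treated in [5]. These rules involve normal cones, in which any nonzero multiplier can be rescaled, so their normalization $\|y^*\|=1$ gives no bound in (1). Boundedness of multiplier sets is studied in [8].

Scalarization by the oriented distance (see [12], [16]) places a multiplier in the weak\* closed convex hull of the unit vectors of $K^*$. By the minimax theorem, the distance from the origin to that hull is again $\delta(K)$. If both spaces are finite dimensional, a unit multiplier in (1) follows from the limiting rule and the formula for subgradients of distance functions (cf. [17, Example 8.53]). We know of no earlier description of the solution sets of (1), or of the optimal bound in general.

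We settle both questions for closed-graph maps between nonzero Banach spaces and for every nontrivial pointed closed convex cone, with or without interior. *The solution sets of (1) at local minima are exactly the weak\* closed convex subsets of $K^*$ which lie in the unit ball and contain both $0$ and all weak\* cluster points of some sequence of unit vectors of $K^*$* (Theorems 3.1 and 3.2). This yields the best constant $\sigma(K)$, which we compute in several cases. It also leads to the sharp form of the constrained estimate [7, Theorem 3.4], in which $\delta(K)/k$ becomes $\sigma(K)/\max\{1,k-1\}$.

The proof of Theorem 3.1 follows the familiar scheme of the extremal principle (see [15], [18]), keeping track of the norms. The main new step is the converse construction in Theorem 3.2.

## 2 Main Tools

Let $X\ne\{0\}$ and $Y$ be real Banach spaces. The product $X\times Y$ carries the sum norm, so its dual carries the maximum norm. Open and closed balls are written $B(x,r)$ and $D(x,r)$. The closed unit ball and the unit sphere of $X$ are $D_X$ and $S_X$. The distance function of a set $A$ is $d_A=d(\cdot,A)$, and $t^+=\max\{t,0\}$.

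We fix a pointed closed convex cone $K\subset Y$ with $K\neq\{0\}$, and put

$$K^*=\{y^*\in Y^*\mid y^*\ge0\text{ on }K\},\qquad \Sigma=K^*\cap S_{Y^*}.$$

**Definition 2.1** *A point $\bar y\in A\subset Y$ is a Pareto minimum point of $A$ if $(A-\bar y)\cap(-K)=\{0\}$. It is a weak minimum point if $\operatorname{int}K\ne\emptyset$ and $(A-\bar y)\cap(-\operatorname{int}K)=\emptyset$.*

For a sequence $(y_n^*)\subset\Sigma$, let $\operatorname{Cl}(y_n^*)$ be the set of its weak\* cluster points, that is, of the limits of its convergent subnets. This is a nonempty subset of $K^*\cap D_{Y^*}$, and weak\* compactness gives

$$\limsup_n y_n^*(v)=\max\{y^*(v)\mid y^*\in\operatorname{Cl}(y_n^*)\}\qquad(v\in Y).\tag{2}$$

If $Y$ is separable or reflexive, every point of the weak\* closure of $\Sigma$ is the weak\* limit of a sequence from $\Sigma$. This follows from the metrizability of $D_{Y^*}$ in the first case and from the Eberlein–Šmulian theorem (weakly compact sets are angelic) in the second.

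**Definition 2.2** *We set*

$$\sigma(K)=\inf_{(y_n^*)\subset\Sigma}\ \sup\{\|y^*\|\mid y^*\in\operatorname{Cl}(y_n^*)\},$$

$$\kappa(K)=\sup\{r\ge0\mid rD_Y\subset K-P\text{ for some nonempty norm compact }P\subset D_Y\}.$$

The number $\kappa(K)$ quantifies the compactly epi-Lipschitzian property of [3]. The argument for part (ii) below goes back to Loewen [14].

**Lemma 2.1** *(i) Every sequence in $\Sigma$ has a subsequence whose cluster points all have norm at least $\sigma(K)$.*

*(ii) If $P\neq\emptyset$ is norm compact and $rD_Y\subset K-P$, then $\max_Py^*\ge r$ for every $y^*$ in the weak\* closure of $\Sigma$. In particular, $y^*(e)\ge d(e,\operatorname{bd}K)$ for all such $y^*$ and all $e\in\operatorname{int}K$.*

*(iii) We have $\delta(K)\le\kappa(K)\le\sigma(K)\le1$. If $Y$ is separable or reflexive, then $\kappa(K)=\sigma(K)$.*

*Proof.* (i) For any sequence in $\Sigma$ and any $j\ge1$, the definition of $\sigma(K)$ provides $v_j\in D_Y$ and a subsequence along which $y_n^*(v_j)>\sigma(K)-1/j$. Extract such subsequences successively for $j=1,2,\dots$ and take the diagonal. Each of its cluster points satisfies $y^*(v_j)\ge\sigma(K)-1/j$ for all $j$.

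(ii) For $y^*\in\Sigma$ we have $-r=\inf_{rD_Y}y^*\ge\inf_{K-P}y^*=-\max_Py^*$. The inequality passes to the closure, because bounded weak\* convergent nets converge uniformly on $P$. For the last assertion take $P=\{e\}$.

(iii) The inequalities follow from the choice $P=\{e/\|e\|\}$ and from (ii).

Now let $r>\kappa(K)$, and let $E\subset D_Y$ be finite and nonempty. The closed convex set $K-\operatorname{co}E$ omits a point of $rD_Y$. Separating this point from the set gives $y_E^*\in\Sigma$ with $\max_Ey_E^*<r$. Any weak\* cluster point of the net $(y_E^*)$, directed by inclusion, has norm at most $r$. If $Y$ is separable or reflexive, such a point is the limit of a sequence from $\Sigma$, so $\sigma(K)\le r$. □

For a locally Lipschitz function $f$, the Clarke subdifferential $\partial^Cf(z)$ is the weak\* compact convex set whose support function is

$$f^\circ(z;w)=\limsup_{z'\to z,\ t\downarrow0}t^{-1}\big(f(z'+tw)-f(z')\big).$$

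It contains Ioffe's approximate subdifferential $\partial^Af(z)$. The symbol $\partial$ will stand for either of them. On any Banach space, both have the following properties for locally Lipschitz functions (see [4], [13]).

(A1) At a local minimum point $z$ of $f$ one has $0\in\partial f(z)$.

(A2) For convex $f$, $\partial f$ is the Fenchel subdifferential.

(A3) $\partial(f+\alpha g)(z)\subset\partial f(z)+\alpha\,\partial g(z)$ for $\alpha\ge0$.

(A4) If $z_i\to z$ and a bounded net $z_i^*\in\partial f(z_i)$ converges weak\* to $z^*$, then $z^*\in\partial f(z)$.

We also need three known facts.

**Lemma 2.2** *Let $\Omega$ be a closed subset of a Banach space, $\bar z\in\Omega$, and let $f$ be $L$-Lipschitz on the whole space.*

*(i) If $f\ge0$ on $\Omega$ and $f(\bar z)\le\varepsilon^2$ with $\varepsilon>0$, then some $z\in\Omega\cap D(\bar z,\varepsilon)$ minimizes $f+\varepsilon\|\cdot-z\|$ over $\Omega$.*

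*(ii) A local minimum point of $f$ over $\Omega$ is an unconstrained local minimum point of $f+Ld_\Omega$.*

*(iii) $d_\Omega^\circ(\bar z;w)=\limsup\, t^{-1}d_\Omega(z+tw)$, where $z\to\bar z$ with $z\in\Omega$, and $t\downarrow0$.*

*Proof.* Part (i) is Ekeland's principle [9], and (ii) is Clarke's exact penalization [4]. In (iii) the inequality $\ge$ is clear. Conversely, given $z$ and $t$, choose $z'\in\Omega$ with $\|z-z'\|\le d_\Omega(z)+t^2$. Then $d_\Omega(z+tw)-d_\Omega(z)\le d_\Omega(z'+tw)+t^2$, and $z'\to\bar z$ as $z\to\bar z$ and $t\downarrow0$. □

Our last tool turns a sequence in $\Sigma$ into a set having $0$ as a Pareto minimum point. Functions like $g$ below are a classical source of examples in differentiability theory; see [2].

**Lemma 2.3** *Given $(y_n^*)\subset\Sigma$, put*

$$g(y)=\inf_{n\ge1}\Big(\frac1n-y_n^*(y)\Big),\qquad h(y)=g(y)+\|y\|^2,\qquad A=\{y\in Y\mid h(y)\le0\}.$$

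*Then $h$ is locally Lipschitz, $h(0)=0$, and:*

*(i) $A\cap(-K)=\{0\}$, and $h$ takes negative values in every neighborhood of $0$;*

*(ii) for each $\eta>0$, the inequality $d_A\le(1+\eta)h^+$ holds near $0$;*

*(iii) $h^\circ(0;v)\le\limsup_n y_n^*(-v)$ for all $v\in Y$.*

*Proof.* The function $g$ is $1$-Lipschitz, vanishes at $0$ and is nonnegative on $-K$. Hence $A\cap(-K)=\{0\}$.

Since $\|y_n^*\|=1$, interchanging the infima gives $\inf_{\|w\|\le s}g(y+w)=g(y)-s$. Therefore

$$\inf_{\|w\|\le s}h(y+w)\le h(y)-s(1-2\|y\|-s)\qquad(s>0).\tag{3}$$

Taking $y=0$ and $s<1$ completes (i). If $h(y)>0$, take $s=(1+\eta)h(y)$. For $y$ near $0$ we have $(1+\eta)(1-2\|y\|-s)>1$, so the right side of (3) is negative. Thus $d_A(y)\le s$, which proves (ii).

For (iii), fix $N$ and let $\|y\|<1/(2N)$. For $n\le N$ we have $1/n-y_n^*(y)>\|y\|\ge g(y)$, so the infimum defining $g(y)$ can be restricted to $n>N$. Consequently

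$$g(y+tv)\le g(y)+t\sup_{n>N}y_n^*(-v)\qquad(t>0).$$

Moreover, $\|y+tv\|^2-\|y\|^2\le t\|v\|(2\|y\|+t\|v\|)$. Let $y\to0$ and $t\downarrow0$, and then $N\to\infty$. □

## 3 Describing the Multipliers and Estimating Their Norms

Let $F:X\rightrightarrows Y$ have closed graph $\operatorname{Gr}F$ (empty values are allowed), and let $S\subset X$ be closed. We consider the problems

$$\begin{array}{ll}(P_1)&\text{minimize }F(x)\text{ over }x\in X,\\ (P_2)&\text{minimize }F(x)\text{ over }x\in S.\end{array}$$

**Definition 3.1** *A pair $(\bar x,\bar y)\in(S\times Y)\cap\operatorname{Gr}F$ is a local minimum point for $(P_2)$ if $\bar y$ is a Pareto or a weak minimum point of $F(U\cap S)\cap V$ for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$. For $(P_1)$ we take $S=X$. The multiplier set of a local minimum point for $(P_1)$ consists of all $y^*\in K^*$ satisfying (1).*

**Theorem 3.1** *Let $(\bar x,\bar y)$ be a local minimum point for $(P_1)$, and let $\partial$ be $\partial^C$ or $\partial^A$. There is a sequence $(y_n^*)\subset\Sigma$ such that every $y^*\in\operatorname{Cl}(y_n^*)$ satisfies*

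$$(0,-y^*)\in\partial d_{\operatorname{Gr}F}(\bar x,\bar y),\qquad\sigma(K)\le\|y^*\|\le1,$$

*and $y^*(e)\ge d(e,\operatorname{bd}K)$ for all $e\in\operatorname{int}K$.*

*Proof.* We may assume $(\bar x,\bar y)=(0,0)$. Write $\Omega=\operatorname{Gr}F$. Choose a unit vector $e_0\in K$, taking $e_0\in\operatorname{int}K$ in the case of a weak minimum. For $t>0$, the set $-te_0-K$ lies in $-K\setminus\{0\}$ by pointedness, and it lies in $-\operatorname{int}K$ in the weak case. Hence there is $\rho>0$ such that, for every $n$,

$$\psi_n(x,y):=d_{-K}(y+n^{-2}e_0)>0\quad\text{on }\Omega\cap D(0,\rho).$$

The function $\psi_n$ is convex and $1$-Lipschitz, and $\psi_n(0,0)\le n^{-2}$. For $n>1/\rho$, apply Lemma 2.2(i) on $\Omega\cap D(0,\rho)$. We obtain $z_n\in\Omega$ with $\|z_n\|\le1/n$ which is a local minimum point over $\Omega$ of

$$f_n:=\psi_n+n^{-1}\|\cdot-z_n\|.$$

We claim that

$$\partial f_n(z)\subset(\{0\}\times\Sigma)+n^{-1}D_{X^*\times Y^*}\quad\text{whenever }\psi_n(z)>0.\tag{4}$$

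By the convex sum rule, it suffices to show that every Fenchel subgradient $y^*$ of $d_{-K}$ at a point $w\notin-K$ belongs to $\Sigma$. Since $d_{-K}$ is sublinear, $y^*\le d_{-K}$ and $y^*(w)=d_{-K}(w)$. The first relation gives $y^*\in K^*\cap D_{Y^*}$. For every $q\in K$ the second gives

$$0<d_{-K}(w)\le y^*(w+q)\le\|y^*\|\,\|w+q\|.$$

Taking the infimum over $q$ yields $\|y^*\|\ge1$, and (4) follows.

By Lemma 2.2(ii), $z_n$ is a local minimum point of $f_n+(1+1/n)d_\Omega$. From (A1)–(A3) and (4) we obtain $y_n^*\in\Sigma$ and $z_n^*\in\partial d_\Omega(z_n)$ such that

$$\|(0,y_n^*)+(1+1/n)z_n^*\|\le1/n.$$

If a subnet of $(y_n^*)$ converges weak\* to $y^*$, the corresponding subnet of $(z_n^*)$ is bounded and converges weak\* to $(0,-y^*)$. By (A4), $(0,-y^*)\in\partial d_\Omega(0,0)$. Finally, pass to the subsequence given by Lemma 2.1(i), and apply Lemma 2.1(ii). □

The Clarke multiplier set is convex and contains $0$. Scaling down a single $y^*$ from Theorem 3.1 therefore gives the conclusion of [7, Theorem 3.1] for all $e$ at once.

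The next theorem shows that nothing more can be said in general about the location of the multipliers.

**Theorem 3.2** *Let $\Lambda\subset K^*\cap D_{Y^*}$ be a weak\* closed convex set which contains $0$ and $\operatorname{Cl}(y_n^*)$ for some sequence $(y_n^*)\subset\Sigma$. Then there is a closed-graph map $F:X\rightrightarrows Y$ such that $0\in F(0)$, $F(X)\cap(-K)=\{0\}$ and*

$$\partial^Cd_{\operatorname{Gr}F}(0,0)=D_{X^*}\times(-\Lambda).\tag{5}$$

*In particular, $(0,0)$ is a global Pareto minimum point for $(P_1)$, and its multiplier set is $\Lambda$.*

*Proof.* Let $p(v)=\sup_{\lambda\in\Lambda}\lambda(-v)$. This function is nonnegative, sublinear and $1$-Lipschitz. Take $h$ and $A$ from Lemma 2.3. By (2) and Lemma 2.3(iii),

$$h^\circ(0;v)\le p(v)\qquad(v\in Y).\tag{6}$$

We shall remove from $X\times A$ a sequence of thin tubes whose radii reproduce $p$.

Choose $y_j\to0$ with $h(y_j)<0$, points $x_j\in X$ with $\|x_j\|=2^{-j}$, and numbers $a_j$ with

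$$0<a_j<\min\{-h(y_j),\,2^{-j-2}\}.$$

The balls $D(x_j,a_j)$ are pairwise disjoint and do not contain $0$. Define

$$r_j(y)=\min\{a_j,\ a_j/2+p(y-y_j)\},\qquad R_j(y)=\max\{a_j+h(y),\ r_j(y)\},$$

$$u(x,y)=\max\Big\{h(y),\ \sup_j\big(R_j(y)-\|x-x_j\|\big)\Big\}.$$

Let $F$ be the map with the closed graph

$$\Omega=\{u\le0\}=\{(x,y)\in X\times A\mid\|x-x_j\|\ge R_j(y)\text{ for all }j\}.$$

For $y\in A$ we have $0<R_j(y)\le a_j$. Hence $F(0)=A=F(X)$, and $F(X)\cap(-K)=\{0\}$.

The support function of the right side of (5) is $(\xi,v)\mapsto\|\xi\|+p(v)$. It remains to prove that $d_\Omega^\circ((0,0);(\xi,v))$ has this value.

*An error bound.* Let $y\in A$. The set $\{x\mid(x,y)\in\Omega\}$ is the complement of the union of the balls $B(x_j,R_j(y))$, whose closures are pairwise disjoint. If $x$ lies in one of these balls, we move it radially to the boundary (in any direction if $x=x_j$). This gives

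$$d_\Omega(x,y)\le\sup_j\big(R_j(y)-\|x-x_j\|\big)^+\qquad(x\in X,\ y\in A).\tag{7}$$

Fix $\eta>0$, and let $y\notin A$ be near $0$. Apply (7) at the points $(x,y')$ with $y'\in A$, take the infimum over $y'$, and use Lemma 2.3(ii). We get

$$d_\Omega(x,y)\le d_A(y)+\sup_j(a_j-\|x-x_j\|)^+\le(1+\eta)\Big(h(y)+\sup_j(a_j-\|x-x_j\|)^+\Big).$$

The last parenthesis is at most $u(x,y)$, because $u\ge h$ and $R_j\ge a_j+h$. Together with (7), this shows that

$$d_\Omega(x,y)\le(1+\eta)\,u(x,y)^+\quad\text{for all }x\in X\text{ and all }y\text{ near }0.\tag{8}$$

*The upper estimate.* Fix $(\xi,v)$. By (6), for $y$ near $0$ and small $t>0$,

$$h(y+tv)\le h(y)+t(p(v)+\eta).$$

Since $p$ is sublinear and nonnegative, we also have $r_j(y+tv)\le r_j(y)+tp(v)$ for every $j$. These inequalities pass to maxima and suprema, so

$$u(x+t\xi,y+tv)\le u(x,y)+t(\|\xi\|+p(v)+\eta).$$

As $u\le0$ on $\Omega$, inequality (8) and Lemma 2.2(iii) give

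$$d_\Omega^\circ((0,0);(\xi,v))\le(1+\eta)(\|\xi\|+p(v)+\eta).$$

Now let $\eta\downarrow0$.

*The lower estimate.* The function $(x,y)\mapsto r_j(y)-\|x-x_j\|$ is $1$-Lipschitz and nonpositive on $\Omega$, so it is at most $d_\Omega$.

For $(x,y)$ near $(x_j,y_j)$ we have $h(y)<-a_j$, $p(y-y_j)<a_j/2$ and $\|x-x_j\|<a_j/2$. There $y\in A$, $R_j(y)=r_j(y)$ and $x\in B(x_j,R_j(y))$, so (7) gives the reverse inequality. Thus

$$d_\Omega(x,y)=a_j/2+p(y-y_j)-\|x-x_j\|\quad\text{near }(x_j,y_j).$$

For sufficiently small $t_j\in(0,1/j)$ it follows that

$$d_\Omega(x_j,y_j+t_jv)-d_\Omega(x_j-t_j\xi,y_j)=t_j(\|\xi\|+p(v)).$$

Since $(x_j-t_j\xi,y_j)\to(0,0)$, we conclude that $d_\Omega^\circ((0,0);(\xi,v))\ge\|\xi\|+p(v)$. This proves (5). □

Combining the two theorems, we obtain the announced description.

**Corollary 3.1** *(i) A set $\Lambda$ is the multiplier set of a local minimum point of some closed-graph map $X\rightrightarrows Y$ if and only if it is a weak\* closed convex subset of $K^*\cap D_{Y^*}$ which contains $0$ and $\operatorname{Cl}(y_n^*)$ for some $(y_n^*)\subset\Sigma$. For separable or reflexive $Y$, the condition on $(y_n^*)$ means that $\Lambda$ meets the weak\* closure of $\Sigma$.*

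*(ii) The number $\sigma(K)$ is the largest $c$ such that every local minimum point of every closed-graph map $X\rightrightarrows Y$ has a multiplier of norm at least $c$. This remains true if $\partial^C$ is replaced by $\partial^A$.*

*Proof.* The set $\partial^Cd_{\operatorname{Gr}F}(\bar x,\bar y)$ is weak\* closed and convex, lies in the unit ball, and contains $0$. So (i) follows from Theorems 3.1 and 3.2 and the remark after (2).

The bound in (ii) is part of Theorem 3.1. If $c>\sigma(K)$, choose $(y_n^*)\subset\Sigma$ with

$$c':=\sup\{\|y^*\|\mid y^*\in\operatorname{Cl}(y_n^*)\}<c,$$

and apply Theorem 3.2 to $\Lambda=K^*\cap c'D_{Y^*}$. The same example serves for $\partial^A$, since $\partial^A\subset\partial^C$. □

When $\operatorname{int}K\ne\emptyset$, Pareto minima are weak minima. Hence Corollary 3.1 also holds within the exact setting of [7].

In Asplund spaces one can use the limiting subdifferential $\partial^M\subset\partial^C$. For a Lipschitz function, it consists of the weak\* limits of sequences of Fréchet subgradients taken at points converging to the given one.

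**Corollary 3.2** *If $X$ and $Y$ are Asplund spaces and $(\bar x,\bar y)$ is a local minimum point for $(P_1)$, then $(0,-y^*)\in\partial^Md_{\operatorname{Gr}F}(\bar x,\bar y)$ for some $y^*\in K^*$ with $\sigma(K)\le\|y^*\|\le1$. The lower bound is the best possible.*

*Proof.* We keep the notation of the proof of Theorem 3.1. By the fuzzy sum rule [15, Theorem 2.33], there are points $z_n',z_n''$ arbitrarily close to $z_n$ such that

$$0\in\partial f_n(z_n')+(1+1/n)\partial^Fd_\Omega(z_n'')+n^{-1}D_{X^*\times Y^*},$$

where $\partial^F$ is the Fréchet subdifferential. Choose them within $1/n$ of $z_n$ and with $\psi_n(z_n')>0$. By (4), there are $y_n^*\in\Sigma$ and $z_n^*\in\partial^Fd_\Omega(z_n'')$ with $\|(0,y_n^*)+z_n^*\|\to0$.

Apply Lemma 2.1(i), and then extract a weak\* convergent subsequence. This is possible because the dual ball of an Asplund space is weak\* sequentially compact. The limit is the required $y^*$. Optimality follows from Corollary 3.1. □

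We now examine the size of $\sigma(K)$.

**Proposition 3.1** *Let $e\in\operatorname{int}K$ and $C=\{y^*\in K^*\mid y^*(e)=1\}$. If $C$ is norm compact, then $\sigma(K)=1$ for every equivalent norm on $Y$. Otherwise, the infimum of $\sigma(K)$ over the equivalent norms is $0$.*

*Proof.* By Lemma 2.1(ii), $C$ is bounded by $L=d(e,\operatorname{bd}K)^{-1}$, and $\Sigma=\{b^*/\|b^*\|\mid b^*\in C\}$. If $C$ is norm compact, so is $\Sigma$ for every equivalent norm. All cluster points then have norm $1$.

Otherwise there are $\eta>0$ and $b_n^*\in C$ with mutual distances greater than $2\eta$. Choose a separable closed subspace $Y_0\ni e$ on which their restrictions keep this property. After passing to a subsequence, the restrictions converge weak\* to some $b_0^*\in Y_0^*$, and $\|b_n^*|_{Y_0}-b_0^*\|>\eta$ for all $n$.

Pick $w_n\in D_{Y_0}$ with $b_n^*(w_n)-b_0^*(w_n)>\eta$, and put $v_n=w_n-b_0^*(w_n)e$. The sequence $(v_n)$ is bounded, $b_0^*(v_n)=0$ and $b_n^*(v_n)>\eta$. For $M>0$, the formula

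$$N(y^*)=\max\{\|y^*\|,\ M\sup_n|y^*(v_n)|\}$$

defines the dual of an equivalent norm on $Y$, and $N(b_n^*)\ge M\eta$. Every weak\* cluster point $b^*$ of $(b_n^*)$ agrees with $b_0^*$ on $Y_0$, so $N(b^*)=\|b^*\|\le L$. All cluster points of $(b_n^*/N(b_n^*))$ therefore have $N$-norm at most $L/(M\eta)$. Let $M\to\infty$. □

**Example 3.1** (a) If $\dim Y<\infty$, then $\Sigma$ is compact and $\sigma(K)=1$. So (1) has a unit solution for every Banach space $X$, however small $\delta(K)$ may be. The same holds for the cone of nonnegative functions in $H^1(0,1)$. Indeed, for $e\equiv1$ the set $C$ is closed and is contained in the image of the dual unit ball under the adjoint of the compact embedding $H^1(0,1)\to C[0,1]$.

(b) Let $\dim Y=\infty$, $e\in S_Y$, $0<r<1$ and $K_r=\bigcup_{t\ge0}tD(e,r)$. Then

$$\delta(K_r)=\sigma(K_r)=r.$$

Clearly $\delta(K_r)\ge r$ and $K_r^*=\{y^*\mid y^*(e)\ge r\|y^*\|\}$. Take $e^*\in S_{Y^*}$ with $e^*(e)=1$. By the Josefson–Nissenzweig theorem [6], there is a weak\* null sequence $(u_n^*)\subset S_{Y^*}$. Subtracting $u_n^*(e)e^*$ and normalizing, we may assume $u_n^*(e)=0$. Choose $t_n\in[0,2]$ with $\|re^*+t_nu_n^*\|=1$. These functionals belong to $\Sigma$ and converge weak\* to $re^*$, so $\sigma(K_r)\le r$.

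Thus Durea's bound is optimal for these cones. Moreover, unit multipliers are guaranteed for all cones with interior exactly when $\dim Y<\infty$.

(c) Let $H$ be an infinite dimensional Hilbert space, $Y=H\oplus_2\mathbb R^m$ and $K=K_r\times\mathbb R^m_+$, where $m\ge1$. Then

$$\delta(K)=(r^{-2}+m)^{-1/2}<\sigma(K)=r<1.$$

By (b), the smallest norm of a point of $K$ at distance $1$ from the boundary is $(r^{-2}+m)^{1/2}$, which gives $\delta(K)$. Every point $(a^*,b^*)$ of the weak closure of $\Sigma$ satisfies $\|a^*\|\ge r(1-\|b^*\|^2)^{1/2}$, so its norm is at least $r$. The sequence in (b) attains this value.

(d) Let $Y$ be the space of bounded, countably supported functions on an uncountable set, with the supremum norm. Let $K$ be its positive cone. A compact subset of $Y$ is supported in one countable set, so $\delta(K)=\kappa(K)=0$.

On the other hand, let $(y_n^*)\subset\Sigma$. Choose countably many elements of $D_Y$ which norm all the $y_n^*$, and let $v$ be the characteristic function of the union of their supports. Positivity gives $y_n^*(v)=1$ for all $n$, so $\sigma(K)=1$.

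Unit multipliers therefore exist although $K$ is not compactly epi-Lipschitzian. The underlying difference between sequential and topological normal compactness was studied in [11].

We turn to $(P_2)$. Put $\Omega=(S\times Y)\cap\operatorname{Gr}F$. As in [7], we assume that

$$d_\Omega(x,y)\le k\big(d_S(x)+d_{\operatorname{Gr}F}(x,y)\big)\quad\text{near }(\bar x,\bar y).\tag{9}$$

At a local minimum point this forces $k\ge1$, as one sees by testing at $(\bar x,\bar y-te_0)$, with $e_0$ as in the proof of Theorem 3.1.

**Theorem 3.3** *Let $(\bar x,\bar y)$ be a local minimum point for $(P_2)$ at which (9) holds, and let $\mu=\max\{1,k-1\}$. Then there are $y^*\in K^*$ and $x^*\in\partial^Cd_S(\bar x)$ such that*

$$(-x^*,-y^*)\in\partial^Cd_{\operatorname{Gr}F}(\bar x,\bar y),\qquad\frac{\sigma(K)}{\mu}\le\|y^*\|\le\frac1\mu.\tag{10}$$

*For every $K$ and every $k\ge1$, the lower bound is the best possible.*

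*Proof.* Assume $(\bar x,\bar y)=(0,0)$. Construct $\psi_n$, $z_n=(x_n,y_n)$ and $f_n$ for the set $\Omega$ as in the proof of Theorem 3.1. Take $n$ so large that (9) holds around $z_n$.

Let $z=(x,y)\in\operatorname{Gr}F$ be near $z_n$, and let $\eta>0$ be small. By (9), there is $z'=(x',y')\in\Omega$ with $\|z-z'\|\le kd_S(x)+\eta$. This point is also near $z_n$, since $d_S(x)\le\|x-x_n\|$. As $\|x-x'\|\ge d_S(x)$, we have

$$\|y-y'\|\le(k-1)d_S(x)+\eta.$$

Put $k_n=k-1+k/n$. Since $\psi_n$ depends only on $y$,

$$f_n(z_n)\le f_n(z')\le f_n(z)+k_nd_S(x)+2\eta.$$

Letting $\eta\downarrow0$, we see that $z_n$ is a local minimum point over $\operatorname{Gr}F$ of $(x,y)\mapsto f_n(x,y)+k_nd_S(x)$. In the sum norm, this function is Lipschitz with constant $\mu_n=\max\{1,k_n\}+1/n$, and $\mu_n\to\mu$.

Lemma 2.2(ii), (A1)–(A3) and (4) give $y_n^*\in\Sigma$, $x_n^*\in\partial^Cd_S(x_n)$ and $z_n^*\in\partial^Cd_{\operatorname{Gr}F}(z_n)$ with

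$$\|(k_nx_n^*,y_n^*)+\mu_nz_n^*\|\le1/n.$$

Apply Lemma 2.1(i), and pass to a subnet along which $(x_n^*,y_n^*)$ converges weak\* to some $(x_0^*,y_0^*)$. Then $\sigma(K)\le\|y_0^*\|\le1$. By (A4), $x_0^*\in\partial^Cd_S(0)$ and

$$-\mu^{-1}\big((k-1)x_0^*,\,y_0^*\big)\in\partial^Cd_{\operatorname{Gr}F}(0,0).$$

The set $\partial^Cd_S(0)$ is convex and contains $0$, and $k-1\le\mu$. Hence $x^*=(k-1)x_0^*/\mu$ and $y^*=y_0^*/\mu$ satisfy the conclusion.

To prove optimality, take any $(y_n^*)\subset\Sigma$ and put $c=\sup\{\|y^*\|\mid y^*\in\operatorname{Cl}(y_n^*)\}$. Let $A$ be the set from Lemma 2.3. By (2) and Lemmas 2.2(iii) and 2.3, we have $d_A^\circ(0;v)\le c\|v\|$ for all $v$. Define

$$S=\{0\},\qquad F(x)=\{y\mid d_A(y)\le(k-1)\|x\|\}.$$

Then $(0,0)$ is a Pareto minimum point for $(P_2)$, and

$$d_{\operatorname{Gr}F}(x,y)=\mu^{-1}\big(d_A(y)-(k-1)\|x\|\big)^+.\tag{11}$$

Indeed, the right side is $1$-Lipschitz and vanishes on the graph, which gives $\ge$. For $\le$, move $x$ radially outwards if $k\ge2$, and move $y$ towards an almost nearest point of $A$ if $k<2$.

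It follows from (11) that

$$d_\Omega(x,y)=\|x\|+d_A(y)\le k\|x\|+\mu\,d_{\operatorname{Gr}F}(x,y).$$

Since $\mu\le k$, condition (9) holds. Formula (11) also gives $d_{\operatorname{Gr}F}^\circ((0,0);(0,v))\le c\|v\|/\mu$. So every pair satisfying the inclusion in (10) has $\|y^*\|\le c/\mu$. Finally, $c$ can be chosen arbitrarily close to $\sigma(K)$. □

Theorem 3.3 improves the bound $\delta(K)/k$ of [7, Theorem 3.4] in both the numerator and the denominator. For $k=1$ the map in the last example is constant, so a Lipschitz assumption on $F$ cannot improve Corollary 3.1(ii).

We have not determined the best constants for the problem with the constraint $0\in G(x)+Q$, also considered in [7], nor for the Michel–Penot subdifferential, which lacks property (A4). Both questions are left open here.

## References

[1] T.Q. Bao and B.S. Mordukhovich, Relative Pareto minimizers for multiobjective problems: existence and optimality conditions, *Math. Program.* 122 (2010) 301–347.

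[2] J.M. Borwein and M. Fabian, On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability, *Canad. J. Math.* 45 (1993) 1121–1134.

[3] J.M. Borwein and H.M. Strojwas, Tangential approximations, *Nonlinear Anal.* 9 (1985) 1347–1366.

[4] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] N.D. Cuong, A.Y. Kruger and N.H. Thao, Extremality of families of sets and set-valued optimization, arXiv:2407.20473.

[6] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.

[7] M. Durea, Estimations of the Lagrange multipliers' norms in set-valued optimization, *Pac. J. Optim.* 2 (2006) 487–499.

[8] M. Durea, J. Dutta and C. Tammer, Bounded sets of Lagrange multipliers for vector optimization problems in infinite dimension, *J. Math. Anal. Appl.* 348 (2008) 589–606.

[9] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

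[10] B. El Abdouni and L. Thibault, Optimality conditions for problems with set-valued objectives, *J. Appl. Anal.* 2 (1996) 183–201.

[11] M. Fabian and B.S. Mordukhovich, Sequential normal compactness versus topological normal compactness in variational analysis, *Nonlinear Anal.* 54 (2003) 1057–1067.

[12] T.X.D. Ha, Optimality conditions for several types of efficient solutions of set-valued optimization problems, in *Nonlinear Analysis and Variational Problems*, Springer, New York, 2010, pp. 305–324.

[13] A.D. Ioffe, Approximate subdifferentials and applications 3: the metric theory, *Mathematika* 36 (1989) 1–38.

[14] P.D. Loewen, Limits of Fréchet normals in nonsmooth analysis, in *Optimization and Nonlinear Analysis*, Pitman Res. Notes Math. Ser. 244, Longman, Harlow, 1992, pp. 178–188.

[15] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

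[16] A. Oussarhan and T. Amahroq, Sharp Lagrange multipliers for set-valued optimization problems, *RAIRO Oper. Res.* 56 (2022) 619–635.

[17] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] X.Y. Zheng and K.F. Ng, The Fermat rule for multifunctions on Banach spaces, *Math. Program.* 104 (2005) 69–90.
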